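# AN EMPIRICAL COMPLEXITY RADIUS FOR EVERY LOSS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We define a complexity radius that is computed from the unlabelled sample. We prove that, for every cost function and every class, it bounds the excess risk of a suitable learning algorithm. No convexity, variance or noise condition is needed, and no logarithmic factor is lost. For finite label sets, under a non-degeneracy condition, the same radius with another constant in its definition bounds from below, on each sample, the leave-one-out regret of every algorithm. For the absolute cost, and for the quadratic and logarithmic costs with predictions away from the boundary, the two bounds agree up to constant factors for every class. As a consequence we obtain small-error bounds without logarithms for classification with a margin and for regression.

*Key words and phrases*: Statistical learning theory, local Rademacher averages, complexity radius, leave-one-out regret, error bounds.

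## 1. Introduction

A measure of complexity should tell how well a problem can be learned. Bousquet (2003) argued that the right measure is the *complexity radius*, the fixed point of a Rademacher average taken over the functions of small error. He asked for a version that depends on the data only, and suggested that it should lead to new algorithms able to tune their own parameters.

Data-dependent versions were soon found. The claim that such a radius is the complexity of the learning problem has met two obstacles, however. First, the radius controls all the functions of the class at once. For Vapnik-Chervonenkis (VC) classes this costs a logarithmic factor, which the best algorithms avoid. Second, to compete with the best function of the class one localizes around that function. This requires a relation between variance and excess risk, which can fail for a class of two functions.

Both obstacles have been overcome in particular problems, by algorithms designed for them: one-inclusion graphs and majority votes in classification, two-step aggregation in regression. One could conclude that local Rademacher averages describe empirical risk minimization, and that optimal learning needs a different tool for each cost function.

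We show that a single Rademacher average suffices, after two changes in its definition. The losses are centered at a law of the labels, so that the process vanishes wherever the labels are predictable. The class is localized by the excess risk over the Bayes prediction for that law, which is non-negative for every class. Taking the least favourable law gives a quantity that depends only on the values of the class at the observed inputs.

Our main result says that any risk inequality of a fairly general form, if it can be satisfied when the law of the labels is known, can be satisfied from data up to this radius. We also prove converse inequalities that hold for each class and each sample. A penalty may be attached to each function, so the results cover the automatic choice of parameters.

Two limitations should be stated at the outset. The algorithm comes from a minimax theorem: it is randomized, it may predict outside the class, and we make no claim about its running time. The lower bounds concern leave-one-out prediction, that is, guarantees valid for all exchangeable data. They are not minimax lower bounds for independent data.

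Section 2 gives the definitions. Section 3 presents the inequality on which the upper bounds rest. Section 4 reviews earlier work, and Section 5 states and discusses the main result. All proofs are in the Appendix.

## 2. Preliminaries

### 2.1 *Notation and definitions*

Let $\mathcal X$ be the input space. Let $\mathcal Y$ and $\mathcal A$ be compact metric spaces of labels and of actions (predictions), and let $c:\mathcal A\times\mathcal Y\to\mathbb R_+$ be a continuous cost. Finite spaces with an arbitrary cost are included. In statements about random inputs we take $\mathcal X$ countable, only to avoid questions of measurability.

We fix a non-empty class $\mathcal G$ of functions from $\mathcal X$ to $\mathcal A$ and a penalty $\mathrm{pen}:\mathcal G\to\mathbb R_+$. The usual case is $\mathrm{pen}=0$.

The data $(X_1,Y_1),\dots,(X_n,Y_n)$ are i.i.d. with unknown distribution $P$, and the risk is $L(g)=\mathbb E[c(g(X),Y)]$. An algorithm returns a predictor $\hat g$, which may choose its action at random. The risk $L(\hat g)$ includes the average over this choice.

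The letters $\sigma_i$ denote independent uniform signs. For $x\in\mathcal X^n$, $S\subset\{1,\dots,n\}$ and a real-valued class $\mathcal H$ we write
$$\mathrm{Rad}_S(\mathcal H)=\mathbb E\Big[\sup_{h\in\mathcal H}\sum_{i\in S}\sigma_ih(x_i)\Big].$$
When $x$ is fixed we abbreviate $g(x_i)$ to $g_i$.

A *law* is a finitely supported probability measure $m$ on $\mathcal Y$. We write
$$c(u,m)=\int c(u,y)\,dm(y),\qquad H(m)=\min_{a\in\mathcal A}c(a,m),$$
and call a minimizer a *Bayes action* for $m$. The letter $C$ denotes universal constants.

### 2.2 *Obtaining bounds for a learning algorithm*

#### 2.2.1 *The form of an error bound*

An error bound compares the action $a$ of the algorithm with the action $u$ of a function in the class. Given $\alpha\in[0,1]$ and a continuous function $\omega$ on $\mathcal A^2$, set
$$\Delta(a,u,y)=(1-\alpha)c(a,y)-c(u,y)+\omega(a,u).$$
The choice $\alpha=0$, $\omega=0$ gives the excess risk. A positive $\alpha$ gives bounds with a factor close to $1+\alpha$ in front of $L(g)$. The term $\omega$ will serve to absorb variances.

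We assume that for each law $m$ an action $a(m)$ has been chosen such that
$$D(m,u):=-\int\Delta(a(m),u,y)\,dm(y)\ge0\qquad\text{for all }u\in\mathcal A.\tag{2.1}$$
This says that the bound can be met when the law of the label is known. If $\omega=0$ we always take a Bayes action for $a(m)$. Then $D(m,u)=c(u,m)-(1-\alpha)H(m)$, and (2.1) is automatic.

We denote by $P\Delta_{\hat g,g}$ and $P\Delta^2_{\hat g,g}$ the first two moments of $\Delta(\hat g(X),g(X),Y)$, taken over a new pair $(X,Y)$ and the randomization of $\hat g$.

#### 2.2.2 *The leave-one-out view*

Fix $x\in\mathcal X^n$ and $S\subset\{1,\dots,n\}$. A *leave-one-out rule* on $S$ chooses, for each $i\in S$, a random action $\hat a_i$ from the labels $y_j$, $j\in S\setminus\{i\}$. Its regret is
$$\sup_{y\in\mathcal Y^S,\ g\in\mathcal G}\Big\{\sum_{i\in S}\mathbb E[\Delta(\hat a_i,g_i,y_i)]-\mathrm{pen}(g)\Big\}.$$
Let $\mathcal R(x)$ be the maximum over $S$ of the infimum of the regret over all rules on $S$. Thus $\mathcal R$ is the best leave-one-out guarantee that does not increase when inputs are removed.

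#### 2.2.3 *Measuring the size of a class*

Let $V=(V_i)_{i\in S}$ be a random vector of labels with finitely many values, independent of the signs, and let $m_i$ be the law of $V_i$. For $\lambda>0$ define
$$W_\lambda(x)=\sup_{S,V}\ \mathbb E\Big[\sup_{g\in\mathcal G}\Big\{\sum_{i\in S}\Big(\lambda\sigma_i\big(c(g_i,V_i)-c(g_i,m_i)\big)-D(m_i,g_i)\Big)-\mathrm{pen}(g)\Big\}\Big].$$
The *empirical complexity radius* is
$$r_n^*=\frac1n\,W_{14}(X_1,\dots,X_n).$$

The quantity $W_\lambda$ is symmetric in the inputs and does not decrease when inputs are added. Taking $S=\emptyset$ shows that
$$W_\lambda(x)+\mathrm{pen}(g)\ge0\quad\text{and}\quad\mathcal R(x)+\mathrm{pen}(g)\ge0\qquad\text{for all }g\in\mathcal G.\tag{2.2}$$

To explain the name, take $\mathrm{pen}=0$. Let $\phi(r)$ be the supremum of $\mathbb E\sum_{i\in S}\sigma_i(c(G_i,V_i)-c(G_i,m_i))$ over $S$, $V$ and all choices $G=G(\sigma,V)\in\mathcal G$ with $\mathbb E\sum_{i\in S}D(m_i,G_i)\le r$. This is a local Rademacher average. Its fixed point satisfies
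$$W_\lambda(x)\le\sup\{r\ge0:\lambda\phi(r)\ge r\}\le W_{2\lambda}(x).\tag{2.3}$$
Indeed $W_\lambda=\sup_r(\lambda\phi(r)-r)$, and if $\lambda\phi(r)\ge r$ then $r'=\lambda\phi(r)$ also satisfies $\lambda\phi(r')\ge r'$.

## 3. A symmetrization inequality for posterior predictions

### 3.1 *Results*

Fix $x\in\mathcal X^n$ and a random pair $(V,G)\in\mathcal Y^n\times\mathcal G$ with finitely many values. Nothing is assumed about the dependence between the labels, or between the labels and $G$.

Let $U_1,\dots,U_n$ be independent uniform variables on $[0,1]$, independent of $(V,G)$. The labels with index in $I_t=\{j:U_j\le t\}$ are said to be revealed at time $t$. Let $m_i^t$ be the conditional law of $V_i$ given the set $I_t\setminus\{i\}$ and the labels on it. Define
$$\Gamma(t)=\sum_{i=1}^n\mathbb E\big[c(G_i,m_i^t)-c(G_i,V_i)\big],\qquad Q(t)=\sum_{i=1}^n\mathbb E\big[D(m_i^t,G_i)\big].$$
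The first quantity measures how much the posterior overestimates the cost of $G$. The second is the excess risk that the posterior attributes to $G$.

**THEOREM 3.1.** *For all $\lambda>0$ and $0<s\le1/3$,*
$$2s\,\Gamma(2s)\le\frac4\lambda\big(W_\lambda(x)+\mathbb E[\mathrm{pen}(G)]\big)+\frac8\lambda\,s\,Q(s).$$

Iterating this inequality bounds the regret of a posterior prediction.

**THEOREM 3.2.** *There exists $t\in(0,2/3]$ such that*
$$\sum_{i=1}^n\mathbb E\big[\Delta(a(m_i^t),G_i,V_i)\big]\le W_{14}(x)+\mathbb E[\mathrm{pen}(G)].$$

### 3.2 *Consequences*

#### 3.2.1 *No variance condition*

The left side of Theorem 3.2 equals $\Gamma(t)-Q(t)$. If it is negative, there is nothing to prove. Otherwise $Q(t)\le\Gamma(t)$, so the quantity used to localize is at most the quantity to be bounded. This replaces the usual assumption relating variance to expectation, and it is available for every cost and every class.

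#### 3.2.2 *Localizing the sample*

When $\alpha>0$, the radius also restricts the set of inputs on which the process lives. Put $\underline c(y,y')=\min_a\frac12(c(a,y)+c(a,y'))$.

**PROPOSITION 3.1.** *If $\omega=0$ and $\mathrm{pen}=0$, then*
$$W_\lambda(x)\le\sup_{S,\ y,y'\in\mathcal Y^S}\Big\{\lambda\,\mathbb E\Big[\sup_{g\in\mathcal G}\sum_{i\in S}\sigma_i\big(c(g_i,y_i)-c(g_i,y_i')\big)\Big]-\alpha\sum_{i\in S}\underline c(y_i,y_i')\Big\}.$$

For classification with a class of VC dimension $d$, the right side is at most $\max_k(C\lambda\sqrt{dk}-\alpha k/2)$, which is of order $\lambda^2d/\alpha$. Only global Rademacher averages of subsamples occur. This is why no logarithm appears.

## 4. Previous work

### 4.1 *Local and offset Rademacher averages*

For a loss class with values in $[0,1]$ and complexity radius $r^*$, Bousquet (2003) bounded the risk by $1+\alpha$ times the empirical risk, plus a complexity term of order $r^*\log^2(1/r^*)/\alpha$. Bartlett *et al.* (2005) and Koltchinskii (2006) obtained bounds without this logarithm, and empirical versions of them. Their excess risk bounds give fast rates under a variance condition.

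For VC classes the radius itself can be of order $(d/n)\log(n/d)$. Bounds that hold uniformly over the class cannot avoid this in general (Auer and Ortner (2007); see also Zhivotovskiy and Hanneke (2018)). For smooth costs and for margins, Srebro *et al.* (2010) bounded the radius by the square of the worst-case Rademacher average, times $\log^3n$.

Rakhlin and Sridharan (2014) introduced Rademacher averages with an offset. Their sequential version bounds online regret from both sides, and Foster *et al.* (2015) used it to study which penalties are achievable online. For independent data, Liang *et al.* (2015) bounded the quadratic risk of the star algorithm of Audibert (2007) by the offset average of an enlarged class. Vijaykumar (2021) and Kanade *et al.* (2024) extended this analysis. These results for independent data rely on curvature of the cost or on a corresponding property of the estimator.

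### 4.2 *Optimal algorithms for particular problems*

In noiseless classification the rate $d/n$ was attained in expectation by Haussler, Littlestone and Warmuth (1994), and with high probability by Hanneke (2016). Larsen and Ritzert (2022) treated noiseless voting classifiers with a margin. Mathiasen *et al.* (2026) obtained the optimal dependence on the best error in the class for VC classes.

The passage from leave-one-out bounds to high-probability bounds by a forward and a backward martingale is taken from Aden-Ali *et al.* (2023). Dughmi *et al.* (2024) extended it to the agnostic case, and expressed the leave-one-out regret of binary classification through the global Rademacher average.

We borrow several other ideas. Comparing the truth with a draw from the posterior goes back in learning theory to Haussler, Kearns and Schapire (1994). Estimating a shrinking residual on fresh blocks of data recalls the golfing scheme of Gross (2011). The identity in Subsection 3.2.1 is a form of the decomposition of Gopalan *et al.* (2023). Our last lower bound controls a Rademacher supremum through an auxiliary estimation problem, in the spirit of Liu and Zadik (2026).

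## 5. Main result

### 5.1 *Statement*

Let $\mathcal Y$ be finite, $\alpha=0$ and $\omega=0$. We call the problem *$\rho$-regular* if for every law $m$ there is a law $\tilde m$, giving mass at least $\rho$ to each label, such that $D(\tilde m,u)\le D(m,u)$ for all values $u$ taken by the class.

**THEOREM 5.1.** *For every cost, every $\Delta$ satisfying (2.1), every class, every penalty and every $x\in\mathcal X^n$,*
$$\mathcal R(x)\le W_{14}(x).$$
*If the problem is $\rho$-regular, then also*
$$W_\rho(x)\le\mathcal R(x).$$

In two basic cases we can compare the two sides with no assumption on the structure of the class.

**THEOREM 5.2.** *Let $\mathcal Y=\{0,1\}$ and $\omega=0$.*

(i) *Let $\mathcal A=[0,1]$, $c(u,y)=|u-y|$ and $\mathrm{pen}=0$. Put $M(\alpha)=\max_S\{\mathrm{Rad}_S(\mathcal G)-\alpha|S|/2\}$. For every $\alpha\in[0,1]$,*
$$M(\alpha)\le\mathcal R(x)\le W_{14}(x)\le28\,M(\alpha/28).$$

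(ii) *Let $\alpha=0$, and let $\mathcal G$ take values in $J=[\rho,1-\rho]\subset\mathcal A$, where $0<\rho<1/2$. Assume that each $u\in J$ is a Bayes action for the law with mean $u$, and that $\theta(u)=c(u,0)-c(u,1)$ satisfies $0<\mu\le\theta'\le\Lambda$ on $J$. There is a constant $K$, depending only on $\rho$ and $\Lambda/\mu$, such that, with the penalty shown as an argument,*
$$\mathcal R(x;\mathrm{pen})\le W_{14}(x;\mathrm{pen}),\qquad W_{14}(x;K\,\mathrm{pen})\le K\,\mathcal R(x;\mathrm{pen}).$$

Part (ii) covers the quadratic and logarithmic costs. Without a penalty it reads $\mathcal R\le W_{14}\le K\mathcal R$.

We now return to independent data and to an arbitrary cost.

**THEOREM 5.3.** *Assume (2.1) and $|\Delta|\le b$. There is an algorithm such that, for all $P$, all $g\in\mathcal G$, all $\varepsilon>0$ and all $0<\eta\le1/(2b)$, with probability at least $1-2e^{-\varepsilon}$,*
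$$P\Delta_{\hat g,g}\le4\eta\,P\Delta^2_{\hat g,g}+2r_n^*+\frac{2\,\mathrm{pen}(g)}n+\frac{5\varepsilon}{\eta n}.$$

The first corollary should be compared with Corollary 5.1 of Bousquet (2003).

**COROLLARY 5.1.** *Let $0\le c\le1$, $\omega=0$ and $0<\alpha\le1/4$. For each $g\in\mathcal G$, with probability at least $1-2e^{-\varepsilon}$,*
$$L(\hat g)\le(1+6\alpha)L(g)+4r_n^*+\frac{4\,\mathrm{pen}(g)}n+\frac{40\,\varepsilon}{\alpha n}.$$

For curved costs the leading constant is one.

**COROLLARY 5.2.** *Let $\mathcal A$ be an interval and let each $c(\cdot,y)$ be $\Lambda$-Lipschitz and $\mu$-strongly convex. Take $\alpha=0$ and $\omega(a,u)=\mu(a-u)^2/4$. For each $g\in\mathcal G$, with probability at least $1-2e^{-\varepsilon}$,*
$$L(\hat g)\le L(g)+2r_n^*+\frac{2\,\mathrm{pen}(g)}n+\frac{180\Lambda^2\varepsilon}{\mu n}.$$
*Moreover,*
$$W_{14}(x)\le\sup_{S,\ v\in\mathcal A^S}\mathbb E\Big[\sup_{g\in\mathcal G}\Big\{\sum_{i\in S}\Big(28\Lambda\sigma_i(g_i-v_i)-\frac\mu4(g_i-v_i)^2\Big)-\mathrm{pen}(g)\Big\}\Big].$$

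Say that a real-valued class has *Rademacher constant* $\tau$ if $\mathrm{Rad}_S(\mathcal G)\le\tau\sqrt{|S|}$ for all finite families of inputs, repetitions being allowed.

**COROLLARY 5.3.** *Consider one of the following problems.*

(a) *Binary classification with a class of VC dimension $\kappa$.*

(b) *Labels $\pm1$, a class with values in $[-1,1]$ and Rademacher constant $\tau$, and the margin cost $c(u,y)=\min\{1,(1-yu/\gamma)_+\}$. Put $\kappa=\tau^2/\gamma^2$.*

(c) *The quadratic cost on $[0,1]$ and a class with Rademacher constant $\tau$. Put $\kappa=\tau^2$.*

*For each $\varepsilon\ge1$ there is an algorithm such that, for all $P$, with probability at least $1-e^{-\varepsilon}$,*
$$L(\hat g)\le L^*+C\sqrt{\frac{L^*(\kappa+\varepsilon)}n}+C\,\frac{\kappa+\varepsilon}n,\qquad L^*=\inf_{g\in\mathcal G}L(g).$$

### 5.2 *Discussion*

Regularity concerns only the cost and the range of the class. With two labels it holds as soon as each value $u$ of the class is a Bayes action for some law with mean in $[\rho,1-\rho]$. Indeed $D(\cdot,u)$ is then convex, non-negative and zero at that law, so one can take for $\tilde m$ the nearest point of the interval. This covers the hinge cost on $[-1,1]$, and the logistic and exponential costs with bounded predictions. With $k$ labels, the classification error is $1/k$-regular, as the uniform law shows. The quadratic score is $\rho$-regular for predictions with coordinates at least $\rho$, by Euclidean projection.

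For a regular problem without penalty, Theorem 5.1 and (2.3) place $\mathcal R(x)$ between two fixed points of the same function $\phi$. If $\phi(r)/\sqrt r$ is non-increasing, the type of condition used by Bousquet (2003), they differ by a factor of at most $(28/\rho)^2$. Theorem 5.2 needs no such condition. For other costs we do not claim that $W_\rho$ and $W_{14}$ always have the same order.

The penalty addresses the tuning of parameters. Take for $\mathcal G$ the union of any family of models, and for $\mathrm{pen}(g)$ any function of a norm, a margin or a dimension. If $W_{14}$ is bounded, one algorithm competes with each $g$ at a price of order $(1+\mathrm{pen}(g))/n$. For the costs of Theorem 5.2(ii), up to the factor $K$, no other penalty can be achieved in the leave-one-out sense.

Case (a) of Corollary 5.3 recovers, for a randomized predictor, the theorem of Mathiasen *et al.* (2026). Its proof uses nothing about VC classes beyond their global Rademacher average. Cases (b) and (c) attain the rates of Srebro *et al.* (2010) without logarithmic factors, for all classes with a finite Rademacher constant, convex or not.

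In case (b), the classification error of $\hat g$ is at most $L(\hat g)$, and $L^*\le\inf_g\mathbb P[Yg(X)<\gamma]$. Convex hulls do not change Rademacher averages. For voting classifiers over a base class of VC dimension $d$, one can therefore take $\kappa=Cd/\gamma^2$, at any level of noise.

### 5.3 *Sketch of the proof*

By the minimax theorem it is enough to predict well when the labels and the competing function have a known joint distribution. We reveal the labels in random blocks of doubling size.

At each step we compare the true labels with a draw from the posterior. The two agree on the block just revealed. Their difference on an unrevealed block of the same expected size is therefore a difference of two Rademacher sums. We center both sums at the previous posterior, which gives Theorem 3.1. For $\lambda>8$ that inequality is a contraction, and its fixed point is the bound.

For the lower bounds we hide the Rademacher signs in labels that are independent, so that no rule can learn anything about one label from the others.

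## 6. Conclusion

One local Rademacher average, centered and localized at a law of the labels, bounds the risk of an optimal algorithm for every cost and every class. It is computed from the inputs alone. For the basic costs it determines the leave-one-out regret on each sample up to constants.

It remains to find efficient algorithms with these guarantees, and to find a characterization up to constant factors for all costs.

## Appendix

### A. Classical tools

**THEOREM A.1.** (Fan (1953)) *Let $E$ be a compact convex subset of a Hausdorff topological vector space, and let $F$ be a convex set. If $f:E\times F\to\mathbb R$ is affine in each variable and continuous in the first, then $\min_E\sup_Ff=\sup_F\min_Ef$.*

**THEOREM A.2.** (Contraction; see Meir and Zhang (2003)) *Let $u_1,\dots,u_k$ be bounded real functions on a set $\mathcal G$, and let $h$ be bounded above on $\mathcal G$. If the functions $\varphi_i$ are $\Lambda$-Lipschitz, then*
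$$\mathbb E\sup_g\Big\{\sum_i\sigma_i\varphi_i(u_i(g))+h(g)\Big\}\le\mathbb E\sup_g\Big\{\Lambda\sum_i\sigma_iu_i(g)+h(g)\Big\}.$$

We also use two facts found in van der Vaart and Wellner (1996). A class of VC dimension $d$ has Rademacher constant $C\sqrt d$. By Bernstein's inequality, the average $\bar Z$ of $k$ i.i.d. variables in $[0,1]$ satisfies
$$\big|\sqrt{\bar Z}-\sqrt{\mathbb E\bar Z}\big|\le C\sqrt{\varepsilon/k}\tag{A.1}$$
with probability at least $1-2e^{-\varepsilon}$.

### B. Proofs

**PROOF OF THEOREM 3.1.** We use two observations. The variable $U_i$ is independent of $(m_i^t,V,G)$. On the event $U_i>t$, the law $m_i^t$ is the conditional law of $V_i$ given $U$ and the labels on $I_t$.

*1. Symmetrization.* Let $S=I_{3s}\setminus I_s$. For $i\in S$ put $\sigma_i=1$ if $U_i\le2s$, and $\sigma_i=-1$ otherwise. Define
$$Z(v,g)=\sum_{i\in S}\sigma_i\big(c(g_i,v_i)-c(g_i,m_i^s)\big).$$
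Given $(U,V,G)$, draw $V'$ from the conditional distribution of $V$ given $U$ and the labels on $I_{2s}$. Then $V'=V$ on $I_{2s}$, so
$$Z(V,G)-Z(V',G)=\sum_{i:\,2s<U_i\le3s}\big(c(G_i,V_i')-c(G_i,V_i)\big).$$
For $i$ in this sum, $V_i'$ has conditional law $m_i^{2s}$ given $(U,V,G)$. Hence
$$\mathbb E[Z(V,G)-Z(V',G)]=s\,\Gamma(2s).\tag{B.1}$$

*2. Localization.* For either choice of sign, let
$$\Phi_\pm(v)=\sup_{g\in\mathcal G}\Big\{\pm\lambda Z(v,g)-\sum_{i\in S}D(m_i^s,g_i)-\mathrm{pen}(g)\Big\}.$$
Condition on $I_s$, on the labels on $I_s$, and on $S$. The laws $m_i^s$, $i\in S$, are then fixed, and they are the marginals of $V$. The signs are independent, uniform, and independent of $V$. Thus $\mathbb E[\Phi_\pm(V)]\le W_\lambda(x)$.

The pair $(U,V')$ has the same distribution as $(U,V)$ and determines the same laws $m_i^s$. So $\mathbb E[\Phi_-(V')]\le W_\lambda(x)$ as well. Now
$$\lambda\big(Z(V,G)-Z(V',G)\big)\le\Phi_+(V)+\Phi_-(V')+2\sum_{i\in S}D(m_i^s,G_i)+2\,\mathrm{pen}(G),$$
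and $\mathbb E\sum_{i\in S}D(m_i^s,G_i)=2sQ(s)$. With (B.1) this gives
$$\lambda s\,\Gamma(2s)\le2W_\lambda(x)+2\,\mathbb E[\mathrm{pen}(G)]+4sQ(s).$$
Multiplying by $2/\lambda$ concludes the proof. □

**PROOF OF THEOREM 3.2.** Let $\bar W=W_{14}(x)+\mathbb E[\mathrm{pen}(G)]$, which is non-negative by (2.2). Since $V_i$ has conditional law $m_i^t$ given $m_i^t$, we have $\mathbb E[c(a(m_i^t),V_i)]=\mathbb E[c(a(m_i^t),m_i^t)]$. As $\omega$ does not involve the label,
$$\sum_i\mathbb E[\Delta(a(m_i^t),G_i,V_i)]=\Gamma(t)-Q(t).$$

If this is negative for some $t\in(0,2/3]$, we are done. Otherwise $Q\le\Gamma$ on this interval, and by Theorem 3.1 the function $h(t)=t\,\Gamma(t)$ satisfies
$$h(2s)\le\tfrac27\bar W+\tfrac47h(s),\qquad0<s\le1/3.$$
The function $h$ is bounded. Iterating along $s=2^{-k}/3$ gives $h(2/3)\le\frac23\bar W$, that is $\Gamma(2/3)\le\bar W$. Since $Q\ge0$, we can take $t=2/3$. □

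**PROOF OF PROPOSITION 3.1.** Let $V'$ be an independent copy of $V$. For every $u$,
$$D(m_i,u)\ge\alpha H(m_i)\ge\alpha\,\mathbb E[\underline c(V_i,V_i')].$$
Use this bound in the definition of $W_\lambda$. By Jensen's inequality, replacing $c(g_i,m_i)$ with $c(g_i,V_i')$ does not decrease the expected supremum. It remains to condition on $(V,V')$. □

**PROOF OF THEOREM 5.1.** *Upper bound.* By the monotonicity of $W_{14}$ it is enough to treat $S=\{1,\dots,n\}$.

Suppose first that the labels are restricted to a finite set $\mathcal Y_0\subset\mathcal Y$. A rule is then a finite family of probability measures on $\mathcal A$, so the rules form a compact convex set for the weak topology. Apply Theorem A.1 to the function
$$\mathbb E\Big[\sum_i\Delta(\hat a_i,G_i,V_i)-\mathrm{pen}(G)\Big]$$
of a rule and of a finitely supported distribution of $(V,G)$. For each such distribution, $\hat a_i=a(m_i^t)$ is a leave-one-out rule, with $U$ as its randomization. It can be defined arbitrarily on label patterns of probability zero. By Theorem 3.2, for a suitable $t$ its value is at most $W_{14}(x)$. Hence a single rule has regret at most $W_{14}(x)$ on $\mathcal Y_0$.

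In general, fix $\delta>0$. By uniform continuity the labels can be rounded measurably to a finite set so that each cost changes by at most $\delta$. Applying the rule to the rounded labels gives regret at most $W_{14}(x)+2n\delta$. Let $\delta\to0$.

*Lower bound.* The regret of a rule is at least its average regret. When $\omega=0$, we thus have for every $S$ and every random pair $(Y,G)\in\mathcal Y^S\times\mathcal G$ with finitely many values,
$$\mathbb E\Big[\sum_{i\in S}\big((1-\alpha)H(p_i)-c(G_i,Y_i)\big)-\mathrm{pen}(G)\Big]\le\mathcal R(x),\tag{B.2}$$
where $p_i$ is the conditional law of $Y_i$ given the other labels.

Assume regularity, and take $S$, $V$, $m_i$ as in the definition of $W_\rho$. Let $G=G(\sigma,V)$ be any choice in $\mathcal G$. Given $(\sigma,V)$, draw the $Y_i$ independently from
$$\tilde m_i-\rho\,\sigma_i(\delta_{V_i}-m_i).$$
These are probability measures because $\tilde m_i\ge\rho$. Averaging over the signs shows that the $Y_i$ are independent with laws $\tilde m_i$, so $p_i=\tilde m_i$. Taking the conditional expectation given $(\sigma,V)$ in (B.2), we obtain
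$$\mathbb E\Big[\sum_{i\in S}\Big(\rho\sigma_i\big(c(G_i,V_i)-c(G_i,m_i)\big)-D(\tilde m_i,G_i)\Big)-\mathrm{pen}(G)\Big]\le\mathcal R(x).$$
Use $D(\tilde m_i,G_i)\le D(m_i,G_i)$ and take the supremum over $G$, $V$ and $S$. □

**PROOF OF THEOREM 5.2.** (i) Take $Y_i=(1+\sigma_i)/2$ in (B.2). Then $H(p_i)=1/2$ and $c(u,Y_i)=\frac12-\sigma_i(u-\frac12)$, which gives $M(\alpha)\le\mathcal R(x)$.

In Proposition 3.1, an index with $y_i=y_i'$ contributes nothing. For the other indices the difference of costs is $\pm(2g_i-1)$ and $\underline c=1/2$. Therefore
$$W_{14}(x)\le\max_S\{28\,\mathrm{Rad}_S(\mathcal G)-\alpha|S|/2\}=28M(\alpha/28).$$

(ii) Only the second inequality needs proof. We identify a law with its mean, so that $c(u,m)=c(u,0)-m\theta(u)$. On $J$ we have $H'=-\theta$. Hence for $m,u\in J$,
$$D(m,u)=\int_u^m(\theta(v)-\theta(u))\,dv,\qquad\frac\mu2(u-m)^2\le D(m,u)\le\frac\Lambda2(u-m)^2.\tag{B.3}$$

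In the definition of $W_{14}$, the centered cost is $-(V_i-m_i)\theta(g_i)$. By Theorem A.2 it may be replaced with $\theta(g_i)$. After this, moving $m_i$ to the nearest point of $J$ can only decrease $D(m_i,g_i)$.

So fix $S$, $m\in J^S$ and a choice $G=G(\sigma)$. Put
$$w=\mathbb E\sum_{i\in S}\sigma_i\big(\theta(G_i)-\theta(m_i)\big),\qquad d=\mathbb E\sum_{i\in S}D(m_i,G_i),\qquad e=\mathbb E\sum_{i\in S}(G_i-m_i)^2,$$
and $\bar R=\mathcal R(x;\mathrm{pen})+\mathbb E[\mathrm{pen}(G)]\ge0$. It suffices to prove that $14w-d\le K\bar R$. We may assume $d\le14w$, and then $e\le28w/\mu$ by (B.3).

*1. Learning a new center.* Let $t=\rho(\mu/(112\Lambda))^2$. Let $B$ contain each element of $S$ with probability $t$, independently of the other elements and of $\sigma$. Given $(\sigma,B)$, draw independent labels $Z_i$, $i\in B$, with means $G_i$. Write $\zeta=(B,(Z_i)_{i\in B})$. Let $v_i\in J$ be the conditional expectation of $G_i$ given $B\setminus\{i\}$ and the labels on it.

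Apply (B.2) to the labels $Z_i$, conditionally on $B$. There $p_i=v_i$, and we get $\mathbb E\sum_{i\in B}D(G_i,v_i)\le\bar R$. The event $i\in B$ is independent of $(G_i,v_i)$. So, by (B.3),
$$\mathbb E\sum_{i\in S}D(v_i,G_i)\le\frac{\Lambda}{\mu t}\bar R.\tag{B.4}$$

*2. The new center says little about the signs.* The relative entropy between the laws with means $u$ and $m\in J$ is at most $(u-m)^2/(m(1-m))\le2(u-m)^2/\rho$. Comparing the $Z_i$ with independent labels of means $m_i$ therefore bounds the mutual information:
$$I(\sigma;\zeta)\le2te/\rho.$$
Let $\nu_i=\mathbb E[\sigma_i\mid\zeta,(\sigma_j)_{j<i}]$. By the chain rule and Pinsker's inequality, $\mathbb E\sum_i\nu_i^2\le2I(\sigma;\zeta)$. The Cauchy-Schwarz inequality and the choice of $t$ give
$$\mathbb E\sum_{i\in S}\nu_i\big(\theta(G_i)-\theta(m_i)\big)\le2\Lambda\sqrt{t/\rho}\;e\le w/2.$$
Put $\xi_i=\rho(\sigma_i-\nu_i)/2$. These variables are centered, so
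$$\mathbb E\sum_{i\in S}\xi_i\theta(G_i)\ge\rho w/4.\tag{B.5}$$

*3. Hiding the signs.* We have $|\xi_i|\le\rho$ and $v_i\in J$. Given $(\sigma,\zeta)$, we can thus draw independent labels $Y_i$, $i\in S$, with means $v_i+\xi_i$. The conditional mean of $Y_i$ given $\zeta$ and $(\sigma_j,Y_j)_{j<i}$ is $v_i$. Given $\zeta$ alone, the $Y_i$ are therefore independent with means $v_i$.

Applying (B.2) conditionally on $\zeta$ yields
$$\bar R\ge\mathbb E\sum_{i\in S}\big(H(v_i)-c(G_i,Y_i)\big)=\mathbb E\sum_{i\in S}\big(\xi_i\theta(G_i)-D(v_i,G_i)\big).$$
With (B.4) and (B.5), this gives $14w\le K\bar R$ for $K=\frac{56}\rho\big(1+\frac\Lambda{\mu t}\big)$. □

**PROOF OF THEOREM 5.3.** We may assume $\varepsilon\ge1/2$, since otherwise the statement is empty.

*1. The algorithm.* By Theorem 5.1, choose for each finite sequence $x$ a rule with regret at most $W_{14}(x)+b/2$. To predict at a new input from the first $t-1$ observations, put the $t$ inputs in uniformly random order and apply the rule at the position of the new one. This defines a predictor $\hat g_t$ that is symmetric in its training data.

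Let $T=\{t:n/2<t\le n\}$, so that $|T|\ge n/2$. The predictor $\hat g$ uses $\hat g_t$ with $t$ uniform in $T$. Let $\Delta_t$ be the average of $\Delta(\hat g_t(X_t),g(X_t),Y_t)$ over the randomization of $\hat g_t$.

*2. Backward concentration.* Let $\mathcal B_t$ be generated by the unordered collection of the first $t$ observations and by the later observations. These $\sigma$-fields increase as $t$ decreases, and $\Delta_t$ is $\mathcal B_{t-1}$-measurable. The variable
$$A=W_{14}(X_1,\dots,X_n)+\mathrm{pen}(g)+b/2$$
is non-negative and $\mathcal B_n$-measurable. By exchangeability and the regret bound,
$$\mathbb E[\Delta_t\mid\mathcal B_t]\le A/t\le2A/n\qquad(t\in T).$$

For $|z|\le1/2$ we have $e^{z-z^2}\le1+z$. Taking $z=\eta\Delta_t$ and conditioning successively, we see that $\exp\sum_{t\in T}(\eta\Delta_t-\eta^2\Delta_t^2-2\eta A/n)$ has expectation at most one. So with probability at least $1-e^{-\varepsilon}$,
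$$\sum_{t\in T}(\Delta_t-\eta\Delta_t^2)\le\frac{2|T|A}n+\frac\varepsilon\eta.$$

*3. Forward concentration.* Let $\mathbb E_{t-1}$ denote expectation given the first $t-1$ observations. For $|z|\le1/2$ we have $e^{-z+z^2}\le1-z+4z^2$. The same argument gives, with probability at least $1-e^{-\varepsilon}$,
$$\sum_{t\in T}\mathbb E_{t-1}[\Delta_t-4\eta\Delta_t^2]\le\sum_{t\in T}(\Delta_t-\eta\Delta_t^2)+\frac\varepsilon\eta.$$
By Jensen's inequality the left side is at least $|T|(P\Delta_{\hat g,g}-4\eta P\Delta^2_{\hat g,g})$. Combine the two bounds, divide by $|T|$, and use $b\le\varepsilon/\eta$. □

**PROOF OF COROLLARY 5.1.** Here $b=1$ and $\Delta^2\le c(a,y)+c(u,y)$. With $\eta=\alpha/4$, Theorem 5.3 gives
$$(1-2\alpha)L(\hat g)\le(1+\alpha)L(g)+2\Big(r_n^*+\frac{\mathrm{pen}(g)}n\Big)+\frac{20\varepsilon}{\alpha n}.$$
Divide by $1-2\alpha\ge1/2$, using (2.2). □

**PROOF OF COROLLARY 5.2.** Let $a(m)$ be the Bayes action. Strong convexity gives $D(m,u)\ge\mu(u-a(m))^2/4$, so (2.1) holds. The bound on $W_{14}$ follows from Theorem A.2, since the centered costs are $2\Lambda$-Lipschitz.

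The assumptions force $|a-u|\le2\Lambda/\mu$ on $\mathcal A$. Hence $|\Delta|\le\frac32\Lambda|a-u|\le3\Lambda^2/\mu$. For $\eta=\mu/(36\Lambda^2)$ we have $4\eta\Delta^2\le\omega$, and Theorem 5.3 gives the result. □

**PROOF OF COROLLARY 5.3.** Take $\omega=0$ and $\mathrm{pen}=0$. We first show that $W_{14}(x)\le C\kappa/\alpha$.

In cases (a) and (b), let $\theta(u)$ be the difference between the costs of $u$ for the two labels. Then $\theta\circ\mathcal G$ has Rademacher constant $C\sqrt\kappa$. In case (b) this follows from Theorem A.2, because $\theta$ is $1/\gamma$-Lipschitz. Also $\underline c(y,y')\ge1/2$ for $y\ne y'$. Proposition 3.1 gives
$$W_{14}(x)\le\max_k\{C\sqrt{\kappa k}-\alpha k/2\}\le C\kappa/\alpha.$$

In case (c) put $s_i=|y_i-y_i'|$, so that $\underline c(y_i,y_i')=s_i^2/4$. The Rademacher average in Proposition 3.1 equals $2\,\mathbb E\sup_g\sum_i\sigma_is_ig_i$. Apply the definition of $\tau$ to the family in which $x_i$ is repeated $\lfloor ks_i^2\rfloor$ times, divide by $\sqrt k$ and let $k\to\infty$. The central limit theorem gives $\mathbb E\sup_g\sum_iN_is_ig_i\le\tau\|s\|_2$ for independent standard Gaussian variables $N_i$. By Jensen's inequality the same bound holds for signs, with an additional factor $\sqrt{\pi/2}$. Hence
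$$W_{14}(x)\le\sup_s\{C\tau\|s\|_2-\alpha\|s\|_2^2/4\}\le C\kappa/\alpha.$$

It remains to choose $\alpha$ from the data. We may assume $n\ge4$. Let $\delta=(\kappa+\varepsilon)/n$ and split the sample into four nearly equal parts. We use Corollary 5.1, for a function $g$ with $L(g)\le L^*+1/n$, and inequality (A.1). Each is used a bounded number of times, with $\varepsilon$ increased by a constant.

On the first part take $\alpha=1/4$, which gives a predictor $\hat g^{(1)}$ with $L(\hat g^{(1)})\le C(L^*+\delta)$. Let $\hat L$ be $\delta$ plus its empirical risk on the second part. By (A.1), $\hat L$ is within a constant factor of $\delta+L(\hat g^{(1)})$.

On the third part take $\alpha=\frac14(\delta/\hat L)^{1/2}$. This gives a predictor $\hat g^{(2)}$ with
$$L(\hat g^{(2)})\le L^*+CL^*(\delta/\hat L)^{1/2}+C(\delta\hat L)^{1/2}.$$
Either $L(\hat g^{(1)})\le L^*$, or $\hat L$ is within a constant factor of $L^*+\delta$. In both cases one of the two predictors has risk at most $(\sqrt{L^*}+C\sqrt\delta)^2$. By (A.1), the predictor with the smaller empirical risk on the fourth part satisfies the same bound with a larger $C$. □
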